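\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs,bm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathscr{N}}
\newcommand{\GG}{\mathscr{G}}
\newcommand{\DD}{\mathscr{D}}
\newcommand{\View}{\mathrm{View}}
\newcommand{\TV}{\mathrm{TV}}

\title{Network Connectivity and the Limits of\\ High-dimensional Private Decentralized Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trusted curator can optimize privately over an $l_1$ ball with a loss that is logarithmic in the dimension $d$, whereas local differential privacy (LDP) pays a power of $d$. We ask: {\em on which networks can decentralized agents recover the logarithm?} Each of $N$ agents in a connected graph holds one i.i.d. record. Edges are secure channels, interaction is unlimited, and the view of any $t$ semi-honest, computationally unbounded agents must be $(\epsilon,\delta)$-private. Let $\beta$ be the size of the largest set of agents no two of which can be separated by deleting at most $t$ others. For $\epsilon=1$, $1\le t\le\sqrt{\log N}$, and $d$ and $1/\delta$ above a fixed polynomial in $N$, we prove that on every such graph the optimal excess risk of linear optimization over the $l_1$ ball is $\Theta(\min\{1,\sqrt{(\log d)/\beta}\})$. Secret sharing within one such set attains this rate, and all the other records together improve it by at most a constant factor. For every $t\ge1$, $\epsilon\le1$ and sufficiently small $\delta$, we also show that any protocol can be simulated to constant accuracy under LDP by $\mathrm{poly}(N)e^{O(\beta+t^2)}$ agents, provided the data density is within a constant factor of a public one.
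\end{abstract}

\section{Introduction}
Many learning systems have no data center. Their agents keep the records, talk to a few neighbors, and approach a common minimizer by repeated exchanges \cite{NO}. Differential privacy (DP) \cite{DMNS} is the usual way to limit what these exchanges disclose. Its cost depends on whom an agent trusts: a curator in the central model, and nobody in the local model \cite{KLNRS}.

The two models are furthest apart in high dimensions. With an $l_1$ constraint and $l_\infty$-bounded features, as in LASSO, a curator needs a number of records polylogarithmic in $d$ \cite{MT,TTZ}. Local protocols need a number polynomial in $d$ \cite{DJW}. Xiao, Ye and Devadas \cite{XYD} asked when a decentralized private minimizer can avoid explicit dependence on the dimension, and looked for answers in the structure of the objective. They also showed that, on a complete graph, secret sharing hides the individual updates from a bounded coalition. These two parts of their paper suggest a question about the network itself. If collusion is bounded, which graphs allow secret sharing, or any other technique, to remove the polynomial dependence on $d$?

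Privacy against a bounded coalition was studied for complete graphs in \cite{BNO}, and for general graphs under the name network DP in \cite{CB}. Random walks, gossip and correlated noise can improve on LDP, and in several settings they approach central accuracy for averaging and Euclidean optimization \cite{CB,CEBM,AKEJG,PACZ}. Bounds for sums under a graph of trust relations appear in \cite{GKMW}. Selecting among $d$ candidates is harder than averaging. Lower bounds for it are known for one-pass pan-private and one-round robust shuffle protocols \cite{CU}, for non-interactive multi-server protocols \cite{CY}, and for algorithms that reach the data through private aggregation \cite{AFNNTZ}. Such restrictions on the protocol matter: with an honest majority, a complete graph can emulate a curator \cite{BGW}, and so can two rounds of shuffling \cite{BHNS}. Perfectly private computation on graphs of low connectivity is treated in \cite{BJLM,Beimel}. We know of no earlier result that determines the high-dimensional rate on a general graph over all interactive protocols.

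\textbf{Problem Statement}: Let $\GG$ be a connected graph on the agents $\NN=[1:N]$, $N\ge2$. Agent $i$ holds a record $z_i$ from a finite set $\mathcal Z$ and the local function $f_i(\bm x)=f(\bm x;z_i)$. The records are i.i.d. from an unknown distribution $P$. All agents must output the same point $\hat{\bm x}$ in a constraint set $\mathcal C$, and the utility loss is
\begin{equation}
\E F_P(\hat{\bm x})-\min_{\bm x\in\mathcal C}F_P(\bm x),\qquad F_P(\bm x)=\E_{z\sim P}f(\bm x;z).
\end{equation}
A protocol $\Pi$ runs for any finite number of rounds. In each round, every agent tosses private coins and sends messages to its neighbors over secure channels. Coins and messages range over countable sets. There is no limit on computation or message length, and there is no trusted setup. We write $\Pi(P)$ for the law of $\hat{\bm x}$, and $\TV$ for total variation distance. Logarithms are natural.

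\textbf{Differential Privacy}: For $X\subseteq\NN$, let $\View_X$ consist of the records, coins, and sent and received messages of the agents in $X$. Fix $1\le t<N$. A protocol is \textbf{$(\epsilon,\delta,t)$-private} if, for every $X$ with $|X|\le t$, all inputs $\bm z,\bm z'$ that differ only at one agent outside $X$, and every event $A$,
\begin{equation}
\label{dp}
\boxed{\Pr[\View_X(\bm z)\in A]\le e^{\epsilon}\Pr[\View_X(\bm z')\in A]+\delta}
\end{equation}
Thus colluding agents follow the protocol and have unlimited computing power. The case $t=N-1$ is LDP.

\textbf{Methodology Overview}: The graph enters our bounds through one parameter.
\begin{definition}
A set $B\subseteq\NN$ is $t$-inseparable if no two agents in $B$ can be disconnected by deleting at most $t$ other agents. We write $\beta=\beta_t(\GG)$ for the largest size of such a set.
\end{definition}
Maximal $t$-inseparable sets with more than $t$ members are known as $(t+1)$-blocks \cite{CDHH}. Their connecting paths may leave the set. If $\beta>2t$, classical tools let $\beta$ agents act as one curator.

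The work is in the converse. The complete transcript of a private protocol may determine every record, so LDP bounds do not apply to it. Only the cuts that $t$ agents can watch are protected, and each is protected separately. We decompose the graph along a tree of small separators and show that leakage adds up along this tree, with no loss for depth or for the number of rounds. Within one part of the decomposition, all but $\beta$ agents have small cuts around them, but these cuts may cross. We handle them together by moving all their data distributions at the same speed. If $p$ is the probability that at least one of these cuts reveals something relevant, we obtain
\begin{equation}
\label{overview}
\boxed{p'(s)\le N\eta+2\lambda t^2\,p(s)}
\end{equation}
where $\eta$ is very small and $\lambda$ is the strength of the signal. The coefficient of $p$ does not involve $N$, which prevents small leaks from reinforcing each other across the network.

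\textbf{Contribution and organization}:
\begin{enumerate}[label=(\roman*)]
\item Theorem \ref{upper} gives the protocol. Theorem \ref{main} bounds how well any private protocol on any graph can distinguish two distributions with bounded likelihood ratio. Together they give the minimax rate $\Theta(\min\{1,\sqrt{(\log d)/\beta}\})$ for linear losses on the $l_1$ ball (Theorem \ref{rate}). This holds when $\min\{d,1/\delta\}\ge N^{128}$, $1\le\epsilon\le\frac14\log d$ and $t^2\le\log\min\{d,1/\delta\}$. In the same range of $d$ and $\delta$, with $t$ and $\epsilon$ fixed, the loss of LASSO can tend to zero exactly when $\beta/\log d\to\infty$ (Corollary \ref{lasso}).
\item For arbitrary losses and constraints, Theorem \ref{collapse} simulates the network by $\mathrm{poly}(N)e^{O(\beta+t^2)}$ locally private agents. It assumes $\epsilon\le1$, small $\delta$, and a data density within a constant factor of a public one. The exponential dependence on $\beta$ is necessary when $\beta>2t$.
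\end{enumerate}

\section{Algorithm Description and Privacy Analysis}
Algorithm \ref{alg} uses only the records of one inseparable set, and the other agents serve as relays. Its ingredients are standard: the exponential mechanism \cite{MT}, honest-majority computation \cite{BGW}, and transmission of shares along disjoint paths \cite{DDWY}.

\begin{algorithm}[h]
\caption{Private Minimization within an Inseparable Set}
\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} A $t$-inseparable set $B$ of size $\beta>2t$ and a finite set $\mathcal C_0\subseteq\mathcal C$.
\STATE For each non-adjacent pair in $B$, fix $t+1$ internally disjoint paths.
\STATE The agents in $B$ run the protocol of \cite{BGW} to sample $\hat{\bm x}\in\mathcal C_0$, with the probability of $\bm x$ proportional to $\exp\big(-\frac{\epsilon}{8}\sum_{i\in B}f_i(\bm x)\big)$ up to rounding.
\STATE Each message between non-adjacent agents is split into $t+1$ additive shares, one for each path.
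\STATE Send $\hat{\bm x}$ to all agents.
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{upper}
Suppose $\beta>2t$, $|\mathcal C_0|\ge2$ and $|f|\le1$ on $\mathcal C_0\times\mathcal Z$. Then Algorithm \ref{alg} is $(\epsilon,0,t)$-private, and for every $P$,
$$\E F_P(\hat{\bm x})-\min_{\mathcal C_0}F_P=O\bigg(\sqrt{\frac{\log|\mathcal C_0|}{\beta}}+\frac{\log|\mathcal C_0|}{\epsilon\beta}\bigg).$$
\end{thm}
The proof is in Appendix A. Discarding $N-\beta$ records looks wasteful, and for averaging it is. Consider a path with $t=1$, where $\beta=2$. The agents can pass a running sum along the path and back, with only the two endpoints adding noise. Any single agent learns a noisy prefix sum and a noisy suffix sum, so the error is within a constant factor of a curator's. The following sections show that high-dimensional optimization admits no such protocol.

\section{Network Structure and Leakage Analysis}
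For a distribution $\DD$ over functions $g:\mathcal Z\to\mathbb R$, define
$$\norm{P-Q}_{\DD}=\big(\E_{g\sim\DD}(\E_Pg-\E_Qg)^2\big)^{1/2}.$$
It measures how well a random statistic of a single record separates $P$ from $Q$.

\begin{thm}
\label{main}
Let $\Pi$ be an $(\epsilon,\delta,t)$-private protocol on $\GG$, let $Q$ be a distribution on $\mathcal Z$, and set $m=\beta+2t^2$. There is a distribution $\DD_Q$ over functions $g:\mathcal Z\to[0,e^{\epsilon}]$ with $\E_Qg\le1$ such that, for every $\lambda>0$ and every distribution $P$ with $Q/(1+\lambda)\le P\le(1+\lambda)Q$,
\begin{equation}
\label{mainbound}
\TV(\Pi(P),\Pi(Q))\le4N^3e^{3\lambda t^2}\Big(\lambda\delta+e^{\lambda^2m/2}\norm{P-Q}_{\DD_Q}\Big)^{1/2}.
\end{equation}
\end{thm}
The distribution $\DD_Q$ does not depend on $P$. The number of agents contributes only a polynomial factor, and the exponential gain from pooling records is limited to $m$ of them.

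We prove the theorem in three steps. For $J\subseteq\NN$, let $\PP_J$ and $\E_J$ refer to an execution with independent records, drawn from $P$ in $J$ and from $Q$ elsewhere. Let $\Delta_X(J,J')$ be the total variation distance between the laws of $\View_X$ under $\PP_J$ and $\PP_{J'}$. For $S\subseteq\NN$, let $\partial S$ be the set of its neighbors outside $S$, let $\bar S=S\cup\partial S$, and let $T_S$ be the list of messages between $S$ and $\partial S$.

The first step reduces the problem to one part of the graph. Recall that a tree decomposition assigns a bag $V_u\subseteq\NN$ to each node $u$ of a tree. Every edge of $\GG$ lies in a bag, and the bags containing a given agent form a nonempty subtree. We use the following known result, which follows from the existence of $(t+1)$-lean decompositions.

\begin{fact}[\cite{CDHH,CKLPPSW}]
\label{lean}
Every graph has a tree decomposition in which adjacent bags share at most $t$ vertices and every bag $V$ satisfies
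\begin{equation}
\label{unbreakable}
|V\cap\bar H|\le t\quad\text{or}\quad|V\setminus H|\le t,\qquad\text{for every } H\subseteq\NN\text{ with }|\partial H|\le t.
\end{equation}
\end{fact}
After absorbing any bag that is contained in an adjacent bag, the tree has at most $N$ nodes. Root it and pick an agent $o$ in the root bag. Let $X_u$ be the intersection of $V_u$ with its parent bag, and let $X_u=\{o\}$ at the root.

\begin{lemma}
\label{tree}
For every protocol,
\begin{equation}
\label{treebound}
\Delta_{\{o\}}(\NN,\{o\})\le\sum_u\Big(\Delta_{X_u}(V_u,X_u)+\sum_{v\text{ child of }u}\Delta_{X_v}(V_u,X_v)\Big).
\end{equation}
\end{lemma}
In each term on the right, only one bag holds records from $P$. The proof, in Appendix B, uses the rectangle property of communication protocols, as cut-and-paste arguments do \cite{BJKS}. On a path, the lemma plays the role of the one-pass hybrid argument of \cite{CU}, but it allows messages to travel back and forth.

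A bag can be much larger than $\beta$. The second step encloses its remaining agents in sets that have small boundaries and few overlaps.

\begin{lemma}
\label{enclose}
Let $V$ satisfy (\ref{unbreakable}). There are a $t$-inseparable set $B\subseteq V$ and, for each $j\in V\setminus B$, a set $H_j\ni j$ with $|\partial H_j|\le t$, such that
\begin{enumerate}[label=(\alph*)]
\item each agent of $\NN$ belongs to $H_j$ for at most $2t-1$ indices $j$;
\item each $H_i$ meets $H_j$ for at most $2t^2$ indices $j\ne i$.
\end{enumerate}
\end{lemma}
The proof, in Appendix C, is an uncrossing argument of the kind used for isolating cuts \cite{LNPSY}.

The third step uses privacy. Let $j\in H$ and $|\partial H|\le t$, and set
$$O_{j,H}=(\View_{\NN\setminus H},\,z_{H\setminus\{j\}}).$$
When $z_j\sim Q$, let $\pi_{j,H}$ be the density, relative to $Q$, of the conditional law of $z_j$ given $O_{j,H}$. We take it to be zero outside the support of $Q$. Write $P=(1+\phi)Q$ and define
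$$\xi_{j,H}=\E_Q[\pi_{j,H}\,\phi],\qquad g_{j,H}=\min\{\pi_{j,H},e^{\epsilon}\}.$$
The score $\xi_{j,H}$ is the evidence in $O_{j,H}$ that $z_j$ came from $P$. Let $\DD_{j,H}$ be the law of the random function $g_{j,H}$ under $\PP_\emptyset$.

\begin{lemma}
\label{score}
The density $\pi_{j,H}$ is a function of $(T_H,z_{H\setminus\{j\}})$ that does not depend on the laws of the other records. Under the assumptions of Theorem \ref{main}, if $j\notin K$ and $|K|\le m$, then
$$\E_K|\xi_{j,H}|\le r_{j,H}:=\lambda\delta+e^{\lambda^2m/2}\norm{P-Q}_{\DD_{j,H}}.$$
\end{lemma}
This is proved in Appendix D by a change of measure, in the spirit of the reductions from $k$-wise to ordinary statistical queries \cite{BKW,FG}. It only allows $m$ records from $P$. Appendix E passes from $m$ records to a whole bag through (\ref{overview}), and completes the proof of Theorem \ref{main}. That argument counts pivotal agents, as Russo's formula does in percolation \cite{Russo}.

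\section{Utility Loss in High-dimensional Optimization}
Let $z=(\bm a,y)\in\{\pm1\}^d\times\{\pm1\}$, and let $\mathcal C$ be the unit $l_1$ ball. We consider two generalized linear functions,
$$f^{\mathrm{lin}}(\bm x;z)=-y\langle\bm a,\bm x\rangle,\qquad f^{\mathrm{sq}}(\bm x;z)=\tfrac12(\langle\bm a,\bm x\rangle-y)^2.$$
The second gives constrained LASSO. Let $R^{\mathrm{lin}}$ and $R^{\mathrm{sq}}$ be the infimum, over all $(\epsilon,\delta,t)$-private protocols on $\GG$, of the largest utility loss over $P$. Set $L=\log\min\{d,1/\delta\}$, with $L=\log d$ if $\delta=0$.

\begin{thm}
\label{rate}
There is an absolute constant $c>0$ such that, for every connected $\GG$ and every $1\le t<N$, if $L\ge128\log N$ and $\epsilon\le\frac14\log d$, then
\begin{equation}
\label{lower}
\min\Big\{R^{\mathrm{lin}},\sqrt{R^{\mathrm{sq}}}\Big\}\ge c\min\bigg\{1,\sqrt{\frac{\log d}{\beta}},\frac{L}{t^2}\bigg\}.
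\end{equation}
Suppose in addition that $\epsilon\ge1$, and that either $t^2\le L$, or $\beta\ge t^4$ and $\delta\le1/d$. Then, with absolute constants,
\begin{equation}
\label{tight}
\boxed{R^{\mathrm{lin}}=\Theta\bigg(\min\bigg\{1,\sqrt{\frac{\log d}{\beta_t(\GG)}}\bigg\}\bigg)}
\end{equation}
\end{thm}

\begin{cor}
\label{lasso}
Fix $t\ge1$ and $\epsilon>0$. Consider connected graphs with $N\to\infty$, $d\ge N^{128}$ and $\delta\le N^{-128}$. Each of $R^{\mathrm{lin}}$ and $R^{\mathrm{sq}}$ tends to zero if and only if $\beta_t(\GG)/\log d\to\infty$.
\end{cor}

Both are proved in Appendix F. We have not optimized the exponent $128$. Some polynomial lower bound on $d$ is needed, because LDP is already accurate when $d\log d\ll N$.

A few examples, in the range of (\ref{tight}), show how the graph matters. With $t=1$, every tree has $\beta=2$ and constant loss, however many agents it has. Adding the one edge that closes a path into a cycle gives $\beta=N$ and the rate of a curator. With $t=2$, a cycle on at least four agents returns to $\beta=2$. Finally, take a chain of cliques of size $k>2t$ in which consecutive cliques share $t$ agents. No coalition can surround an agent here, yet $\beta=k$, and the whole chain has the rate of one clique.

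The next theorem makes no assumption on the loss or the constraint, and restricts the data instead. For a public distribution $\mu$ and $\kappa\ge1$, let $\mathcal P_\kappa$ be the set of distributions $P$ with $\mu/\kappa\le P\le\kappa\mu$. For example, $\mathcal P_2$ contains all binary classification problems with a given feature distribution and label noise $1/4$, if $\mu$ pairs that distribution with a uniform label.

\begin{thm}
\label{collapse}
Let $0<\alpha<1$ and $M=4N^3\exp(4\kappa^4(\beta+t^2))$. Let $\Pi$ be $(\epsilon,\delta,t)$-private on $\GG$, with $\epsilon\le1$ and $\delta\le\alpha^2/(2M^2)$. There is a sequentially interactive $1$-LDP protocol with $O(\kappa M^8/\alpha^8)$ agents, each sending one bit, whose output is within total variation distance $\alpha$ of $\Pi(P)$ for every $P\in\mathcal P_\kappa$.
\end{thm}
The proof is in Appendix G. The simulator fits a distribution that the tests of Theorem \ref{main} cannot tell from $P$, an idea familiar from \cite{TTV,Feldman}. We bound its number of agents, which is independent of the dimension, and make no claim about its running time.

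The factor $e^{O(\beta)}$ cannot be avoided. Suppose $\beta>2t$ is large, and let $d=\lfloor e^{c'\beta}\rfloor$ for a small constant $c'$. Let $\mu$ be uniform and $P_\theta=(1+\frac12y\,\bm a[\theta])\mu\in\mathcal P_2$. By Theorem \ref{upper} with $\epsilon=1$, the network identifies $\theta$ with probability at least $0.9$. Sequentially interactive $1$-LDP protocols need $\Omega(d)$ agents for this \cite{DJW}. Hence, when $t^2=O(\log N)$, $\epsilon=1$ and $\delta=0$, a family of networks is polynomially simulable under LDP on all the classes $\mathcal P_2$ if and only if $\beta=O(\log N)$.

\section{Conclusion}
For small coalitions, $1\le\epsilon\le\frac14\log d$, and $d$ and $1/\delta$ above a fixed polynomial in $N$, the largest inseparable set determines the optimal loss of private linear optimization over the $l_1$ ball on every connected graph. With $t$ and $\epsilon$ fixed, the same parameter decides whether the loss of private LASSO can vanish.

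Two ranges remain unresolved here. For larger coalitions, the term $L/t^2$ leaves a gap between our bounds, and our protocol does not apply when $\beta\le2t$. For $\epsilon$ much smaller than $\sqrt{(\log d)/\beta}$, the second term of Theorem \ref{upper} dominates, and we do not claim that it is optimal. Our lower bounds concern information-theoretic privacy and do not restrict protocols based on computational assumptions.

\begin{thebibliography}{99}
\small
\bibitem{NO} A. Nedi\'c and A. Ozdaglar. Distributed subgradient methods for multi-agent optimization. {\em IEEE Trans. Automatic Control}, 2009.
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. {\em TCC}, 2006.
\bibitem{KLNRS} S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? {\em SIAM J. Computing}, 2011.
\bibitem{MT} F. McSherry and K. Talwar. Mechanism design via differential privacy. {\em FOCS}, 2007.
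\bibitem{TTZ} K. Talwar, A. Thakurta, and L. Zhang. Nearly optimal private LASSO. {\em NIPS}, 2015.
\bibitem{DJW} J. Duchi, M. Jordan, and M. Wainwright. Minimax optimal procedures for locally private estimation. {\em JASA}, 2018.
\bibitem{XYD} H. Xiao, Y. Ye, and S. Devadas. Local differential privacy in decentralized optimization. arXiv:1902.06101, 2019.
\bibitem{BNO} A. Beimel, K. Nissim, and E. Omri. Distributed private data analysis: Simultaneously solving how and what. {\em CRYPTO}, 2008.
\bibitem{CB} E. Cyffers and A. Bellet. Privacy amplification by decentralization. {\em AISTATS}, 2022.
\bibitem{CEBM} E. Cyffers, M. Even, A. Bellet, and L. Massouli\'e. Muffliato: Peer-to-peer privacy amplification for decentralized optimization and averaging. {\em NeurIPS}, 2022.
\bibitem{AKEJG} Y. Allouah, A. Koloskova, A. El Firdoussi, M. Jaggi, and R. Guerraoui. The privacy power of correlated noise in decentralized learning. {\em ICML}, 2024.
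\bibitem{PACZ} M. Pathegama, S. Avasarala, V. Cadambe, and J. Ziani. Local differential privacy with correlated noise achieves central-DP optimal cost. arXiv:2605.30476, 2026.
\bibitem{GKMW} B. Ghazi, R. Kumar, P. Manurangsi, and S. Wang. Differential privacy on trust graphs. {\em ITCS}, 2025.
\bibitem{CU} A. Cheu and J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. {\em STOC}, 2021.
\bibitem{CY} A. Cheu and C. Yan. Necessary conditions in multi-server differential privacy. {\em ITCS}, 2023.
\bibitem{AFNNTZ} H. Asi, V. Feldman, J. Nelson, H. Nguyen, K. Talwar, and S. Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789, 2026.
\bibitem{BGW} M. Ben-Or, S. Goldwasser, and A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. {\em STOC}, 1988.
\bibitem{BHNS} A. Beimel, I. Haitner, K. Nissim, and U. Stemmer. On the round complexity of the shuffle model. {\em TCC}, 2020.
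\bibitem{BJLM} M. Bl\"aser, A. Jakoby, M. Li\'skiewicz, and B. Manthey. Private computation: $k$-connected versus 1-connected networks. {\em J. Cryptology}, 2006.
\bibitem{Beimel} A. Beimel. On private computation in incomplete networks. {\em Distributed Computing}, 2007.
\bibitem{CDHH} J. Carmesin, R. Diestel, M. Hamann, and F. Hundertmark. $k$-blocks: A connectivity invariant for graphs. {\em SIAM J. Discrete Math.}, 2014.
\bibitem{DDWY} D. Dolev, C. Dwork, O. Waarts, and M. Yung. Perfectly secure message transmission. {\em J. ACM}, 1993.
\bibitem{CKLPPSW} M. Cygan, P. Komosa, D. Lokshtanov, M. Pilipczuk, M. Pilipczuk, S. Saurabh, and M. Wahlstr\"om. Randomized contractions meet lean decompositions. {\em ACM Trans. Algorithms}, 2021.
\bibitem{BJKS} Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. {\em JCSS}, 2004.
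\bibitem{LNPSY} J. Li, D. Nanongkai, D. Panigrahi, T. Saranurak, and S. Yingchareonthawornchai. Vertex connectivity in poly-logarithmic max-flows. {\em STOC}, 2021.
\bibitem{BKW} A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. {\em J. ACM}, 2003.
\bibitem{FG} V. Feldman and B. Ghazi. On the power of learning from $k$-wise queries. {\em ITCS}, 2017.
\bibitem{Russo} L. Russo. On the critical percolation probabilities. {\em Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 1981.
\bibitem{TTV} L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. {\em CCC}, 2009.
\bibitem{Feldman} V. Feldman. A general characterization of the statistical query complexity. {\em COLT}, 2017.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{upper}}
Changing one record changes $\sum_{i\in B}f_i(\bm x)$ by at most $2$, so the unrounded sampling distribution is $\epsilon/2$-DP. Its probabilities are positive and there are finitely many inputs. We can therefore replace it by a distribution with dyadic probabilities, each within a factor $e^{\min\{\epsilon,1\}/4}$ of the original. The result is $\epsilon$-DP and uses finitely many random bits.

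By \cite{BGW}, more than $2t$ parties with pairwise secure channels can compute any such finite randomized function so that the view of at most $t$ of them can be simulated exactly from their inputs and the output. By Menger's theorem, two non-adjacent members of $B$ are joined by $t+1$ internally disjoint paths.

Consider a coalition $X$ with $|X|\le t$ and a message split over these paths. If $X$ contains an endpoint, the message already belongs to the view of $X\cap B$, and its shares can be simulated. Otherwise $X$ misses one of the paths, and the shares it sees are uniform and independent of the message. So $\View_X$ is a randomized function of $z_X$ and $\hat{\bm x}$, which proves (\ref{dp}) with $\delta=0$.

Let $\hat F=\beta^{-1}\sum_{i\in B}f_i$. The unrounded distribution minimizes the expectation of $\hat F$ minus $8/(\epsilon\beta)$ times the entropy. Its expected excess over $\min_{\mathcal C_0}\hat F$ is thus at most $8\log|\mathcal C_0|/(\epsilon\beta)$, and rounding multiplies this by at most $e^{1/4}$. Hoeffding's lemma gives $\E\max_{\mathcal C_0}|\hat F-F_P|\le\sqrt{2\log(2|\mathcal C_0|)/\beta}$. Adding twice this quantity proves the bound.

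\section{Proof of Lemma \ref{tree}}
Suppose the records are independent with laws $\mu_i$. A complete execution has probability
\begin{equation}
\label{product}
\prod_{i\in\NN}\mu_i(z_i)\,w_i(\View_i),
\end{equation}
where $w_i$ is the product, over the rounds, of the probability that agent $i$ produces its coins and outgoing messages given its past. For $S\subseteq\NN$, let $h_S(T_S,z_S)$ be the sum of $\prod_{i\in S}w_i$ over the coins of $S$ and the messages inside $S$. Let $h_S(T_S)$ be its average over $z_S$. The latter depends only on the laws of the records in $S$.

Let $S_1,\dots,S_k$ be disjoint from each other and from $X$, with $\partial S_l\subseteq X$. Summing (\ref{product}) gives
\begin{equation}
\label{rectangle}
\Pr[\View_X=v]=h_0(v)\prod_{l=1}^kh_{S_l}(T_{S_l}),
\end{equation}
where each $T_{S_l}$ is determined by $v$, and $h_0$ does not depend on the laws of the records in $\bigcup_lS_l$. We draw three consequences.

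(a) Suppose $J$ and $J'$ differ only inside $S$. Then $\Delta_X(J,J')$ is the same for all $X$ with $\partial S\subseteq X\subseteq\NN\setminus S$. Indeed, grouping the terms of (\ref{rectangle}) by the value of $T_S$ shows that it equals the distance between the two laws of $T_S$.

(b) With $S_1,\dots,S_k$ as above,
$$\Delta_X\Big(X\cup\bigcup_lS_l,\,X\Big)\le\sum_l\Delta_X(X\cup S_l,X).$$
To see this, let $\Lambda_l\ge0$ be the ratio of $h_{S_l}$ with records from $P$ to $h_{S_l}$ with records from $Q$. The left side is $\E_X(1-\prod_l\Lambda_l)_+$, and $(1-\prod_l\Lambda_l)_+\le\sum_l(1-\Lambda_l)_+$.

(c) If $X,S,Y$ are disjoint and $\partial S\subseteq X$, then
$$\Delta_X(X\cup S\cup Y,\,X\cup Y)\le\Delta_X(X\cup S,X)+\Delta_X(X\cup Y,X).$$
By (\ref{rectangle}), the four laws have the form $a_i(v)b_j(v)$, where $i,j\in\{0,1\}$ indicate whether $S$ and $Y$ hold records from $P$. The claim follows by summing over $v$ the inequality
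$$(a_0-a_1)_+b_1\le(a_0-a_1)_+b_0+a_0(b_1-b_0)_+.$$

Now let $W_u$ be the union of the bags in the subtree of $u$, and let $A_u=\Delta_{X_u}(W_u,X_u)$. For the children $v$ of $u$, put $S_v=W_v\setminus X_v$. These sets are disjoint from each other and from $V_u$. They satisfy $\partial S_v\subseteq X_v\subseteq V_u$ and $W_u=V_u\cup\bigcup_vS_v$. Since $X_u\subseteq V_u$, the triangle inequality followed by (b), (a) and (c) gives
\begin{align*}
A_u&\le\Delta_{X_u}(V_u,X_u)+\Delta_{V_u}(W_u,V_u)\\
&\le\Delta_{X_u}(V_u,X_u)+\sum_v\Delta_{V_u}(V_u\cup S_v,V_u)\\
&=\Delta_{X_u}(V_u,X_u)+\sum_v\Delta_{X_v}(V_u\cup S_v,V_u)\\
&\le\Delta_{X_u}(V_u,X_u)+\sum_v\big(A_v+\Delta_{X_v}(V_u,X_v)\big).
\end{align*}
The last line uses $Y=V_u\setminus X_v$. Each $A_v$ has coefficient one, so induction from the leaves proves (\ref{treebound}).

\section{Proof of Lemma \ref{enclose}}
Call $H\subseteq\NN$ {\em small} if $|\partial H|\le t$ and $|V\cap\bar H|\le t$. Let $B$ consist of the agents of $V$ that lie in no small set.

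Suppose that deleting at most $t$ agents leaves two members of $B$ in different components $H$ and $H'$. Both components have boundaries of size at most $t$. As $H$ is not small, (\ref{unbreakable}) gives $|V\setminus H|\le t$. But $\bar{H'}$ is disjoint from $H$, so $H'$ is small, a contradiction. Hence $B$ is $t$-inseparable.

For $j\in V\setminus B$, choose a small set $H_j\ni j$ that minimizes $|\partial H_j|$ and, subject to this, minimizes $|H_j|$. It is connected, since its component containing $j$ is small and has no larger boundary.

For any two sets $H,H'$,
\begin{equation}
\label{uncross}
|\partial(H\setminus\bar{H'})|+|\partial(H'\setminus\bar H)|\le|\partial H|+|\partial H'|.
\end{equation}
Indeed, an agent in the first boundary on the left lies in $\bar H\setminus H'$ and in $\partial H\cup\partial H'$. The symmetric statement holds for the second boundary. An agent in both therefore lies in $\partial H\cap\partial H'$.

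We claim that
\begin{equation}
\label{orient}
H_i\cap H_j\ne\emptyset\quad\Longrightarrow\quad i\in\bar H_j\ \text{ or }\ j\in\bar H_i.
\end{equation}
Suppose $i\notin\bar H_j$ and $j\notin\bar H_i$. By (\ref{uncross}) and symmetry, we may assume $|\partial(H_i\setminus\bar H_j)|\le|\partial H_i|$. Then $H_i\setminus\bar H_j$ is a small set containing $i$. By minimality it equals $H_i$, so $H_i\cap H_j=\emptyset$.

Suppose $k$ of the sets $H_j$ contain a common agent. Each $\bar H_j$ contains at most $t-1$ members of $V$ other than $j$. By (\ref{orient}), $k(k-1)/2\le k(t-1)$, and so $k\le2t-1$. This is (a).

For (b), let $H_j$ meet $H_i$, with $j\ne i$. If $H_j\subseteq H_i$, then $j\in V\cap H_i$, which allows at most $t-1$ indices. Otherwise the connected set $H_j$ meets $\partial H_i$, which by (a) allows at most $t(2t-1)$ indices. The total is less than $2t^2$.

\section{Proof of Lemma \ref{score}}
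We omit the subscripts $j,H$. By (\ref{product}), the joint probability of $O$ and $z_j=z$ is $Q(z)h_H(T_H,z,z_{H\setminus\{j\}})$ times a factor that does not involve $z$. On the support of $Q$, therefore,
$$\pi(z)=\frac{h_H(T_H,z,z_{H\setminus\{j\}})}{\E_{z'\sim Q}\,h_H(T_H,z',z_{H\setminus\{j\}})},$$
which proves the first assertion.

Fix all records other than $z_j$. Let $W(\cdot\mid z)$ be the law of $T_H$ when $z_j=z$, and let $w=\E_{z\sim Q}W(\cdot\mid z)$. Since $W=h_Hh_{\NN\setminus H}$, we have $\pi(z)=W(T_H\mid z)/w(T_H)$. The coalition $\partial H$ sees $T_H$ and does not contain $j$. Averaging (\ref{dp}) over the second input gives $W(A\mid z)\le e^\epsilon w(A)+\delta$ for all $A$ and $z$. The clipped mass $\zeta=\E_Q(\pi-g)$ thus satisfies
$$\E_{T_H\sim w}\,\zeta=\E_{z\sim Q}\sum_\tau\big(W(\tau\mid z)-e^\epsilon w(\tau)\big)_+\le\delta.$$
This holds for all values of the other records, so $\E_K\zeta\le\delta$.

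Since $|\phi|\le\lambda$, we have $|\xi|\le|\E_Pg-\E_Qg|+\lambda\zeta$. The density of $\PP_K$ relative to $\PP_\emptyset$ is $\prod_{i\in K}(1+\phi(z_i))$. Its second moment is $(1+\E_Q\phi^2)^{|K|}\le e^{\lambda^2m}$. By the Cauchy--Schwarz inequality,
$$\E_K|\E_Pg-\E_Qg|\le e^{\lambda^2m/2}\norm{P-Q}_{\DD_{j,H}},$$
and the lemma follows.

\section{Proof of Theorem \ref{main}}
The sum in (\ref{treebound}) has at most $2N-1$ terms. Each has the form $\Delta_X(V,X)$, where $V$ is a bag, $X\subseteq V$ and $|X|\le t$. Fix one term and a number $\eta>0$. Apply Lemma \ref{enclose} to $V$, and set
$$K=B\cup\{j\in V\setminus B:H_j\cap X\ne\emptyset\},\qquad U=V\setminus K.$$
Then $X\subseteq K$ and $|K|\le\beta+t(2t-1)\le m$. Associate with each $j\in V\setminus X$ a set $H$, namely $H=\NN\setminus X$ if $j\in K$, and $H=H_j$ if $j\in U$. Write $O_j,\xi_j,r_j$ for the corresponding objects, and let $r=\sum_{j\in V\setminus X}r_j$.

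\textbf{The agents in $K$}: Switch the records in $K\setminus X$ from $Q$ to $P$ one at a time. Switching agent $j$ multiplies the law of $O_j$ by $1+\xi_j$, and $O_j$ includes $\View_X$. Lemma \ref{score} gives
\begin{equation}
\label{stepK}
\Delta_X(K,X)\le r.
\end{equation}

\textbf{The agents in $U$}: Keep the law $P$ on $K$ and the law $Q$ outside $V$. Give each $j\in U$ the law $(1+s_j\phi)Q$, with $s_j\in[0,1]$. The probability of a fixed event is a multi-affine function of the $s_j$. Let $\PP^s$ be the law of the execution when all $s_j$ equal $s$, and let $D_j(A)$ be the partial derivative of the probability of $A$ with respect to $s_j$ at this point. Then $\frac{d}{ds}\PP^s(A)=\sum_{j\in U}D_j(A)$.

The assumption on $P$ gives $|\phi|/(1+s\phi)\le\lambda$. So, for every event $A$,
\begin{equation}
\label{crude}
|D_j(A)|=\bigg|\E^s\bigg[\bm 1_A\frac{\phi(z_j)}{1+s\phi(z_j)}\bigg]\bigg|\le\lambda\,\PP^s(A).
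\end{equation}
Call $j\in U$ {\em bad} if $|\xi_j|>\eta$. By Lemma \ref{score}, this is a property of the execution that does not depend on $s$. The derivative $D_j(A)$ is also the expectation of $\bm 1_A\phi(z_j)$ when $s_j$ is reset to zero. If $A$ is determined by $O_j$, we can replace $\phi(z_j)$ there by its conditional expectation $\xi_j$. Hence
\begin{equation}
\label{fine}
|D_j(A)|\le\eta\qquad\text{if $A$ is determined by $O_j$ and $j$ is never bad on $A$.}
\end{equation}

Let $G$ be the event that no agent of $U$ is bad, and let $p(s)=1-\PP^s(G)$. Since $\PP^0=\PP_K$, Lemma \ref{score} and Markov's inequality give $p(0)\le r/\eta$.

For $j\in U$, let $G_j$ be the event that $j$ is not bad and that no $i\in U$ with $H_i\cap H_j=\emptyset$ is bad. For such $i$, the score $\xi_i$ is a function of $\View_{H_i}$, which is part of $O_j$. So $G_j$ is determined by $O_j$, and (\ref{fine}) applies to it. Put $E_j=G_j\setminus G$. As $G\subseteq G_j$,
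$$-D_j(G)=D_j(E_j)-D_j(G_j)\le\lambda\,\PP^s(E_j)+\eta.$$
An execution in $G$ belongs to no $E_j$. In any other execution, fix one bad agent $i$. The execution can belong to $E_j$ only if $j\ne i$ and $H_j$ meets $H_i$. By Lemma \ref{enclose}(b), it belongs to at most $2t^2$ of these events. Therefore $\sum_j\PP^s(E_j)\le2t^2p(s)$, and summing over $j$ proves (\ref{overview}). Integration yields
\begin{equation}
\label{gronwall}
p(s)\le e^{2\lambda t^2}(r/\eta+N\eta),\qquad0\le s\le1.
\end{equation}

Now let $A$ be any event determined by $\View_X$. For $j\in U$ we have $X\cap H_j=\emptyset$, so $A$ is determined by $O_j$. Split $A$ according to whether $j$ is bad. Then (\ref{crude}) and (\ref{fine}) give $|D_j(A)|\le\eta+\lambda p(s)$. We sum over $j$, integrate from $\PP^0=\PP_K$ to $\PP^1=\PP_V$, and use (\ref{gronwall}) and (\ref{stepK}), to obtain
\begin{equation}
\label{bag}
\Delta_X(V,X)\le r+N\eta+\lambda Ne^{2\lambda t^2}(r/\eta+N\eta).
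\end{equation}

\textbf{Summing over the tree}: Pick an agent $o'\ne o$. Both $o$ and $o'$ know the output, so
$$\TV(\Pi(P),\Pi(Q))\le\Delta_{\{o\}}(\NN,\{o\})+\Delta_{\{o'\}}(\{o\},\emptyset).$$
The last term is at most $r_{o,\NN\setminus\{o'\}}$, by the argument for (\ref{stepK}).

List, with multiplicity, the pair $(o,\NN\setminus\{o'\})$ and all pairs $(j,H)$ used for the terms of (\ref{treebound}). The list has at most $2N^2$ entries and does not depend on $P$. Let $\DD_Q$ be the uniform mixture of the corresponding laws $\DD_{j,H}$, and set
$$\rho=\lambda\delta+e^{\lambda^2m/2}\norm{P-Q}_{\DD_Q}.$$
By Jensen's inequality, the $r_{j,H}$ on the list sum to at most $2N^2\rho$. Lemma \ref{tree} and (\ref{bag}) now give
$$\TV(\Pi(P),\Pi(Q))\le2N^2(\rho+\eta)+2\lambda N^3e^{2\lambda t^2}(\rho/\eta+\eta).$$
If $\rho>1$, then (\ref{mainbound}) is trivial. If $\rho=0$, let $\eta\to0$. Otherwise take $\eta=\sqrt\rho$. The right side is then at most $4N^3(1+\lambda)e^{2\lambda t^2}\sqrt\rho\le4N^3e^{3\lambda t^2}\sqrt\rho$, as required.

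\section{Proof of Theorem \ref{rate} and Corollary \ref{lasso}}
\textbf{Lower bound}: Let $Q$ be uniform, and let $\chi_\theta(z)=y\,\bm a[\theta]$ for $\theta\in[1:d]$. These functions are orthonormal under $Q$ and have mean zero. Set
$$\lambda=\min\bigg\{1,\sqrt{\frac{\log d}{4m}},\frac{L}{48t^2}\bigg\},\qquad b=\frac\lambda2,\qquad P_\theta=(1+b\chi_\theta)Q.$$
As $b\le\frac12$, we have $(1-b)(1+2b)\ge1$, so Theorem \ref{main} applies to each $P_\theta$. Every $g$ in the support of $\DD_Q$ satisfies $\E_Qg^2\le e^\epsilon$. For uniform $\theta$, Bessel's inequality gives $\E_\theta\norm{P_\theta-Q}^2_{\DD_Q}\le e^\epsilon/d$. Hence
$$\E_\theta\Big[\lambda\delta+e^{\lambda^2m/2}\norm{P_\theta-Q}_{\DD_Q}\Big]\le\delta+d^{1/8}d^{1/8}d^{-1/2}\le2e^{-L/4}.$$
Since $e^{3\lambda t^2}\le e^{L/16}$, Jensen's inequality and (\ref{mainbound}) give
$$\E_\theta\TV(\Pi(P_\theta),\Pi(Q))\le6N^3e^{-L/16}\le6N^{-5}<\tfrac14.$$

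A point of $\mathcal C$ has at most $2/b$ coordinates above $b/2$. From $m\le3N^2$ and $L\ge128\log2$ we get $b\ge1/(2N^2)$. Under $\Pi(Q)$, the event $\hat{\bm x}[\theta]>b/2$ thus has probability at most $2/(bd)\le\frac14$, on average over $\theta$. It follows that, for some $\theta$, the event $\hat{\bm x}[\theta]\le b/2$ has probability at least $\frac12$ under $\Pi(P_\theta)$.

Under $P_\theta$ we have $\E[y\bm a]=b\bm e_\theta$ and $\E[\bm a\bm a^T]=\bm I$. The excess risks of a point $\bm x$ for the two losses are $b(1-\bm x[\theta])$ and $\frac12\norm{\bm x-b\bm e_\theta}_2^2$. Both are nonnegative on $\mathcal C$, so $R^{\mathrm{lin}}\ge b/4$ and $R^{\mathrm{sq}}\ge b^2/16$. Finally, $m\le3\max\{\beta,t^2\}$ and $\sqrt{(\log d)/t^2}\ge\min\{1,L/t^2\}$. This proves (\ref{lower}).

\textbf{Tightness}: Under either additional hypothesis, $L/t^2\ge\min\{1,\sqrt{(\log d)/\beta}\}$, so (\ref{lower}) gives the lower bound in (\ref{tight}).

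The output $\bm 0$ has loss at most $1$. If $\beta>2t$, we can also apply Theorem \ref{upper} to the $2d$ vertices of $\mathcal C$. For $\epsilon\ge1$, the better of these two protocols attains (\ref{tight}). If $\beta\le2t$, then necessarily $t^2\le L$, because $t^4\le\beta\le2t$ forces $t=1$. In that case $(\log d)/\beta\ge t/2\ge\frac12$, and the output $\bm 0$ suffices.

\textbf{The corollary}: Along the sequence, $L/t^2\to\infty$, and eventually $\epsilon\le\frac14\log d$. Necessity follows from (\ref{lower}).

For sufficiency, let $\beta/\log d\to\infty$, so that eventually $\beta>2t$. We use Maurey's sampling argument. Let $\mathcal C_0$ be the set of averages of $k$ vertices of $\mathcal C$, so that $|\mathcal C_0|\le(2d)^k$. Any $\bm x\in\mathcal C$ is the mean of a random vertex. The average $\bm x'$ of $k$ independent copies satisfies $\E|\langle\bm a,\bm x'-\bm x\rangle|\le k^{-1/2}$ for every $\bm a\in\{\pm1\}^d$. On $\mathcal C$, both losses are $2$-Lipschitz in $\langle\bm a,\bm x\rangle$ and bounded by $2$. So $\min_{\mathcal C_0}F_P\le\min_{\mathcal C}F_P+2k^{-1/2}$, and Theorem \ref{upper}, applied to $f/2$, gives a loss of
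$$O\bigg(\frac1{\sqrt k}+\sqrt{\frac{k\log d}{\beta}}+\frac{k\log d}{\epsilon\beta}\bigg).$$
With $k=\lceil\sqrt{\beta/\log d}\,\rceil$, this tends to zero.

\section{Proof of Theorem \ref{collapse}}
For $P,Q\in\mathcal P_\kappa$, Theorem \ref{main} applies with $\lambda=\kappa^2$. Using $\lambda\le e^{\lambda^2m/2}$ and $3\lambda t^2+\lambda^2m/4\le4\kappa^4(\beta+t^2)$, we obtain
\begin{equation}
\label{compare}
\TV(\Pi(P),\Pi(Q))\le M\big(\delta+\norm{P-Q}_{\DD_Q}\big)^{1/2}.
\end{equation}
Identify each distribution with its density in $L^2(\mu)$. Then $\mathcal P_\kappa$ is closed and convex. Set
$$\tau=\frac{\alpha^2}{2M^2},\qquad n=\bigg\lceil\frac{36^2\kappa}{\tau^4}\bigg\rceil,\qquad\gamma=\frac1{36}\sqrt{\frac\kappa n},\qquad Q_1=\mu.$$
At step $k=1,\dots,n$, draw $g_k\sim\DD_{Q_k}$ publicly. A new agent with record $z$ reports a bit $b_k\in\{\pm1\}$ with mean $g_k(z)/9$. Since $0\le g_k\le e^\epsilon<3$, the probabilities of a report under two records differ by a factor of at most $3/2$. The report is therefore $1$-LDP. Put $y_k=9b_k-\E_{Q_k}g_k$, and let $Q_{k+1}$ be the projection of $Q_k+\gamma y_kg_k$ onto $\mathcal P_\kappa$ in $L^2(\mu)$.

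Given the past and $g_k$, the mean of $y_k$ is $\E_Pg_k-\E_{Q_k}g_k$. Also $|y_kg_k|\le36$. Projection does not increase the distance to $P$, so
$$\E\norm{Q_{k+1}-P}^2_{L^2(\mu)}\le\E\norm{Q_k-P}^2_{L^2(\mu)}-2\gamma\,\E\norm{P-Q_k}^2_{\DD_{Q_k}}+36^2\gamma^2.$$
Since $\norm{Q_1-P}^2_{L^2(\mu)}\le\kappa$, summing over $k$ gives
$$\frac1n\sum_{k=1}^n\E\norm{P-Q_k}^2_{\DD_{Q_k}}\le\frac{\kappa}{2\gamma n}+\frac{36^2\gamma}{2}=36\sqrt{\frac\kappa n}\le\tau^2.$$
The simulator picks $k$ uniformly, draws $N$ synthetic records from $Q_k$, runs $\Pi$ on them, and returns the result. By (\ref{compare}), convexity of total variation and Jensen's inequality, its output is within $M(\delta+\tau)^{1/2}\le M\sqrt{2\tau}=\alpha$ of $\Pi(P)$. It uses $n=O(\kappa M^8/\alpha^8)$ agents.

\end{document}
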